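# A Universal Waveform for Terminating Seizures in Networks of Bistable Oscillators

Claude

*Autonomous unpublished manuscript*

**Abstract.** In bistable models of epilepsy, a seizure lasts until the state re-enters the region of attraction of the resting equilibrium. We determine how, and at what cost, stimulating a few nodes can force this return in linearly coupled networks of cubic–quintic oscillators. We construct an explicit, open-loop, charge-balanced burst of square pulses. From any initial state, it brings close to rest every node that a constant current of the same amplitude would displace far enough. Given bounds on the node parameters and the total incoming weights, the error is independent of the size and wiring of the network. Consequently, if rest is asymptotically stable, one electrode of sufficient amplitude terminates every seizure in a strongly connected network, for all positive weights and almost all signed weights.

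For excitatory networks satisfying two explicit bounds on the coupling strength, the burst needs at most a fixed power of the amplitude needed by the best controller. This optimal amplitude is doubly exponential in the distance from the electrodes when the weights are bounded below. It is of order $(n/m)^5$ in a complete network with $n$ nodes and $m\le n/2$ electrodes. In weakly coupled excitatory networks with conduction delays, a finite train of bursts succeeds for all histories in any given bounded set.

## I. INTRODUCTION

Electrical stimulation is one of the few options for patients whose seizures resist medication. A stimulator works under severe restrictions. It touches a few sites of a large network, it knows neither the connections nor the full state, and it must deliver no net charge. Whether seizures can be ended reliably under these restrictions is unclear even in simple models.

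A standard model assigns to each neuronal population a stable equilibrium, representing rest, and a stable limit cycle, representing a seizure [2], [3]. Qin, El-Gazzar, Bassett, Pasqualetti, and van Gerven [1] computed the regions of attraction of this oscillator and estimated that of the resting state in a complete network. They closed by proposing controllers that return the state to this region. We solve that problem for heterogeneous directed networks in which most nodes receive no input.

**Related work.** Two coupled oscillators are analyzed in [4], and pinning-like feedback for networks is developed in [5]. Zhao and Qin [6] enlarge the region of attraction of one oscillator by pulsatile state feedback. They list exactly zero-mean inputs, coupled populations, noise, and parameter uncertainty as open directions. Our construction accommodates all four, using an additive input in place of a feedback gain.

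Control of brain networks from one region has mostly been studied in linear models [7]. For stable symmetric linear networks, the worst-case control energy is exponential in the number of nodes per input [8]. Among nonlinear methods, control through a feedback vertex set [9] needs no parameter values, but here it would override every node, since each bistable node has its own feedback loop. Pulse-based switching [10] relies on monotonicity or on monotone bounding systems. Lie-algebraic methods for polynomial systems [11], [12] need couplings that distinguish the nodes, and their controls depend on the model and the initial state.

Our waveform is inspired by alternating-field demagnetization, dither [13], and chirped pulses for quantum ensembles [14]. The proof adapts the half-period symmetry behind anti-periodic solutions of odd dissipative equations [15]. The idea that superlinear damping blocks control at a distance is known for semilinear heat equations; see [16].

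**Contribution.** We make three contributions. First, we prove a reset theorem for one fixed waveform that is uniform over initial states, stimulation amplitudes, and networks with bounded parameters (Theorem 1). It implies that electrodes from which all nodes are reachable suffice, for positive or generic signed weights (Theorem 2). Second, we prove a lower bound for all controllers in excitatory networks (Theorem 3). Under two bounds on the coupling strength, the optimal cost lies between two values of one convex program, and the burst is optimal in amplitude up to a fixed power (Theorem 4). Third, we extend termination to weakly coupled excitatory networks with delays (Theorem 5).

**Notation:** We identify $\mathbb C$ with $\mathbb R^2$, with inner product $\langle\cdot,\cdot\rangle$. For $z\in\mathbb C^n$, let $\|z\|=\max_k|z_k|$, and let $|z|_p$ be the $\ell^p$ norm. The indicator vector of a set $\mathcal E$ is $\mathbf 1_{\mathcal E}$. Vector inequalities are componentwise, and differential inequalities hold almost everywhere.

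## II. PROBLEM FORMULATION

Consider the network
$$
\dot z_k=F_k(z_k)+\sum_{l=1}^nA_{kl}z_l+u_k(t),\qquad
F_k(z)=\big(\sigma_k+i\omega_k+2a_kb_k|z|^2-b_k|z|^4\big)z, \tag{1}
$$
with $z_k\in\mathbb C$ and locally integrable inputs. The parameters $(\sigma_k,\omega_k,a_k,b_k)$ lie in a compact subset $\mathcal P$ of the bistable regime $\{a,b>0,\ -a^2b<\sigma<0\}$. The weights may be complex and satisfy $\sum_l|A_{kl}|\le M$ for all $k$, where $M>0$. **Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\mathcal P$ and $M$.**

There is an edge $l\to k$ if $A_{kl}\ne0$. The network is *excitatory* if all $A_{kl}\ge0$. The network in [1] has identical nodes and equal off-diagonal weights.

Let $g_k(r)=\sigma_kr+2a_kb_kr^3-b_kr^5$. Its positive roots $r_k^-<r_k^+$ are the radii of the separatrix and the stable limit cycle. Solutions satisfy
$$
\Big|\frac{d}{dt}|z_k|-g_k(|z_k|)\Big|\le\sum_l|A_{kl}||z_l|+|u_k|. \tag{2}
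$$

We separate the dissipative part of (1). Let $\Lambda=1+2\max_{\mathcal P}a^2b$, and define
$$
P_k(z)=(\Lambda-2a_kb_k|z|^2+b_k|z|^4)z,\qquad B=A+\operatorname{diag}(\Lambda+\sigma_k+i\omega_k).
$$
Then (1) reads $\dot z=-P(z)+Bz+u$, and $\|Bz\|\le L\|z\|$ for a constant $L=L(\mathcal P,M)$. The Jacobian of $P_k$ is symmetric, with eigenvalues
$$
\Lambda-2a_kb_k|z|^2+b_k|z|^4\quad\text{and}\quad\Lambda-6a_kb_k|z|^2+5b_k|z|^4.
$$
Both are at least $1+b_k|z|^4/2$. Integrating along a segment gives
$$
\langle P_k(x)-P_k(y),x-y\rangle\ge c\,(1+|x|^4+|y|^4)\,|x-y|^2. \tag{3}
$$

**Lemma 1.** *Let $z$ and $z'$ solve (1) with inputs $u$ and $u'$. The following statements hold:*

*(i) If $z(0)=z'(0)$, then $\|z(t)-z'(t)\|\le e^{Lt}\max_k\int_0^t|u_k-u_k'|$.*

*(ii) If $u=u'$, then $\|z(t)-z'(t)\|\le Ct^{-1/4}$ for $0<t\le1$, whatever the initial states.*

*(iii) For every constant input $u=K\in\mathbb C^n$, the system has an equilibrium.*

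*Proof.* By (3), the difference $e=z-z'$ satisfies
$$
\tfrac{d}{dt}|e_k|\le-c|e_k|^5+L\|e\|+|u_k-u_k'|.
$$
Grönwall's inequality gives (i). If $u=u'$, then $E=e^{-Lt}\|e\|$ satisfies $\dot E\le-cE^5$, which gives (ii). Finally, $P_k$ is a homeomorphism with $|P_k^{-1}(y)|\le C|y|^{1/5}$. Thus $w\mapsto P^{-1}(Bw+K)$ maps a large ball into itself, and Brouwer's theorem gives (iii). ∎

We allow inputs only on a set $\mathcal E$ of *electrodes*. An input *terminates* the seizure starting at $z(0)$ if $z(t)\to0$. Our aim is to find one input that does so for all initial states, and to compare its cost with that of a controller that knows the network and its state.

## III. INDIVIDUAL OSCILLATORS

### A. The burst

**Definition 1.** For an integer $N\ge4$, define pulse widths $\tau_j$, $j\in\mathbb Z$, by
$$
\tau_j=\tau_{-1-j}=(N+j)^{-2},\qquad j\ge0.
$$
Let $t_j=\sum_{i<j}\tau_i$ and $T_N=\sum_j\tau_j\le4/N$. The *burst* $s_N$ equals $(-1)^j$ on $[t_j,t_{j+1})$ and vanishes outside $(0,T_N)$.

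The burst is a square wave whose pulses first widen and then narrow. Pulses $j$ and $-1-j$ have equal widths and opposite signs, so $\int s_N=0$ exactly. Finitely many pulses suffice, as shown after Theorem 1.

### B. Erasing a damped oscillator

We will reduce each node of the network to the equation
$$
\dot\zeta=-P_k(\zeta)+s_N(t)P_k(w),\qquad w\in\mathbb C. \tag{4}
$$
The following bounds are uniform in $w$. This matters because different nodes receive inputs of very different sizes.

**Lemma 2.** *Every solution of (4) satisfies $|\zeta(T_N)|\le|\zeta(0)|+CN^{-1/3}$. If $|w|\ge N^{2/3}$, then $|\zeta(T_N)|\le CN^{-1/3}$.*

*Proof.* Let $r=|w|$. By (3), the distance between two solutions never increases. During pulse $0$, we also have
$$
\tfrac{d}{dt}|\zeta-w|\le-c\big(|\zeta-w|^4+r^4\big)|\zeta-w|.
$$
Use the first damping term on the first half of this pulse and the second term on the second half. This gives $|\zeta(t_1)-w|\le CN^{1/2}e^{-cr^4/N^2}$. If $r\ge N^{2/3}$, all solutions are therefore within $CN^{-1/3}$ of each other from time $t_1$ on. For both claims, it remains to bound the solution with $\zeta(0)=0$.

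This solution stays on the real line through $w$. Its coordinate satisfies
$$
\dot x=-p(x)+s_N(t)p(r),\qquad x(0)=0,
$$
where $p=P_k|_{\mathbb R}$ is odd and increasing. In particular, $|x|\le r$.

We compare each pulse with the reflection of the next. Let $q_j=\tau_j/\tau_{j+1}$. For $0\le t\le\tau_j$, define
$$
X(t)=x(t_j+t),\qquad \tilde X(t)=-x(t_{j+1}+t/q_j),\qquad Y=X-q_j\tilde X.
$$
The input cancels in the derivative of $Y$:
$$
\dot Y=-\big(p(X)-p(\tilde X)\big).
$$
Whenever $|Y|>|q_j-1|r$, the difference $X-\tilde X=Y+(q_j-1)\tilde X$ has the sign of $Y$, so $|Y|$ decreases. Write $x_j=x(t_j)$ and $y_j=|x_j+q_jx_{j+1}|$. Since $|Y(0)|=y_j$ and $Y(\tau_j)=x_{j+1}+q_jx_{j+2}$, we obtain
$$
y_{j+1}\le\max\{y_j,\ |q_j-1|r\}+|q_{j+1}-q_j|\,r.
$$

Let $V_J=\sum_{j\ge J}|q_{j+1}-q_j|$. Since $q_j\to1$, we have $|q_j-1|\le V_J$ for $j\ge J$, and $y_j\to2|x(T_N)|$. Iterating the last inequality gives
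$$
2|x(T_N)|\le|x_J+x_{J+1}|+2rV_J\qquad\text{for every }J\in\mathbb Z. \tag{5}
$$
For $j\ge0$, the ratios $q_j=(1+\frac1{N+j})^2$ decrease to $1$. Moreover, $q_{-1}=1$ and $q_{-2-j}=1/q_j$. Hence $V_J\le12/N$ for all $J$, and $V_J\le3/(N+J)$ for $J\ge0$.

**Case (i):** $r\le N^{2/3}$. Let $J\to-\infty$ in (5). Then $x_J\to0$, so $|x(T_N)|\le12N^{-1/3}$.

**Case (ii):** $r>N^{2/3}$. Choose $J\ge1$ with $N+J=\lceil r^{3/2}\rceil$. Pulses $J-1$ and $J$ have widths at least $r^{-3}/4$. During each of them, (3) shows that $x$ approaches the current equilibrium $\pm r$ at rate at least $cr^4$. The two equilibria are opposite, so $|x_J+x_{J+1}|\le4re^{-cr}$. By (5),
$$
|x(T_N)|\le2re^{-cr}+3r^{-1/2}\le CN^{-1/3}.\qquad∎
$$

## IV. NETWORKS OF BISTABLE OSCILLATORS

### A. Universal reset

**Theorem 1 (Universal Reset).** *Let $K\in\mathbb C^n$, and let $w$ be any equilibrium of (1) under the constant input $K$. Apply the input $u=Ks_N+d$, where $d$ is a disturbance, and set*
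$$
\varepsilon=C\Big(N^{-1/3}+\max_k\int_0^{T_N}|d_k|\Big).
$$
*For every initial state, the following statements hold:*

*(i) Every node satisfies $|z_k(T_N)|\le|z_k(0)|+\varepsilon$.*

*(ii) Every node with $|w_k|\ge N^{2/3}$ satisfies $|z_k(T_N)|\le\varepsilon$.*

*The constant $C$ depends only on $\mathcal P$ and $M$.*

*Proof.* By Lemma 1(i), we may assume $d=0$. The unforced vector field is odd, so $(-1)^jw$ is an equilibrium during pulse $j$. On that pulse, Lemma 1(ii) gives $\|z(t)-s_N(t)w\|\le C(t-t_j)^{-1/4}$. Therefore,
$$
\int_0^{T_N}\|z-s_Nw\|\,dt\le C\sum_j\tau_j^{3/4}\le CN^{-1/2}. \tag{6}
$$
Since $P(w)=Bw+K$, each node obeys
$$
\dot z_k=-P_k(z_k)+s_NP_k(w_k)+\big(B(z-s_Nw)\big)_k .
$$
Let $\zeta$ solve (4) with $w_k$ in place of $w$ and with $\zeta(0)=z_k(0)$. By (3), $\frac{d}{dt}|z_k-\zeta|\le L\|z-s_Nw\|$. Thus $|z_k(T_N)-\zeta(T_N)|\le CN^{-1/2}$, and Lemma 2 completes the proof. ∎

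The pulse widths balance two requirements. They shrink fast enough for the sum in (6) to be small, which decouples the network. They also change slowly enough for (5), which leaves each decoupled node near zero. Statement (i) says that, whatever the amplitude, no node ends the burst appreciably more excited than it began.

*Finitely many pulses.* Keep only the pulses $-J\le j<J$, where $J\ge N\|K\|$. This preserves exact charge balance and amounts to a disturbance with integral at most $2/N$.

*White noise.* Add $\beta\,dW_k$ to each node, where the $W_k$ are independent planar Brownian motions and $\beta>0$. Let $e$ be the resulting change in the solution. Itô's formula for $(\beta^2T_N+|e_k|^2)^{1/2}$ and (3) give
$$
|e_k(t)|\le2\beta\sqrt{T_N}+L\int_0^t\|e\|+\mathcal M_k(t),\qquad t\le T_N,
$$
where $\mathcal M_k$ is a continuous martingale with quadratic variation at most $\beta^2t$. Apply the exponential martingale inequality and Grönwall's inequality. For any $y>0$, with probability at least $1-ne^{-y^2/2}$, the error $\varepsilon$ increases by at most $C\beta(2+y)N^{-1/2}$.

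### B. Termination from one electrode

Let $D_k$ be the length of a shortest directed path from $\mathcal E$ to node $k$, and let $D=\max_kD_k$. From now on we assume $D<\infty$, since an unreachable node feels no input. In a strongly connected network, $\mathcal E$ can be any single node.

**Theorem 2 (Reachability Suffices).** *Fix the node parameters and a graph with $D<\infty$. The following holds for all positive edge weights, and for Lebesgue-almost all real edge weights. For every $\delta>0$, there are $N=N(\delta,\mathcal P,M)$ and a network-dependent $\kappa_0$ such that, for all $\kappa\ge\kappa_0$, the input $u=\kappa s_N\mathbf 1_{\mathcal E}$ gives*
$$
\|z(T_N)\|\le\delta\qquad\text{for every }z(0)\in\mathbb C^n.
$$
*If the origin is asymptotically stable, one such input terminates every seizure.*

*Proof.* Let $w$ be an equilibrium under the input $\kappa\mathbf 1_{\mathcal E}$. By Theorem 1, it suffices to show that $\min_k|w_k|\to\infty$ as $\kappa\to\infty$.

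Let $U_j=\max\{|w_k|:D_k\ge j\}$. An edge $l\to k$ implies $D_l\ge D_k-1$. Thus the equation $P(w)=Bw+\kappa\mathbf 1_{\mathcal E}$ gives
$$
cU_0^5\le LU_0+\kappa,\qquad cU_j^5\le LU_{j-1}\quad(j\ge1).
$$
Hence $U_j=O(\kappa^{5^{-j-1}})$. Divide the equation of node $k$ by $\kappa^{5^{-D_k}}$ and use induction on $D_k$. It follows that $w_k/\kappa^{5^{-D_k-1}}\to\lambda_k$, where
$$
b_k|\lambda_k|^4\lambda_k=
\begin{cases}
1,&k\in\mathcal E,\\
\sum_{l:\,D_l=D_k-1}A_{kl}\lambda_l,&k\notin\mathcal E.
\end{cases}
$$
For positive weights, every $\lambda_k$ is positive. For signed weights, suppose the limits in the preceding layer are nonzero. Then $\lambda_k=0$ is a nontrivial linear condition on the weights entering $k$. By induction and Fubini's theorem, all $\lambda_k$ are nonzero for almost all weights. ∎

Theorem 2 does not require controllability. In the complete network of [1], two unstimulated nodes that start equal remain equal under every input. Nevertheless, one electrode resets all of them.

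### C. The cost of termination

We now restrict attention to excitatory networks. Let $\psi_k:[0,\infty)\to[r_k^+,\infty)$ be the inverse of $-g_k$. For $r\ge r_k^+$, we have $r^2>a_k$, and hence
$$
g_k'(r)=\frac{g_k(r)}r+4b_kr^2(a_k-r^2)<0,\qquad g_k''(r)=4b_kr(3a_k-5r^2)<0.
$$
Thus $\psi_k$ is increasing and concave. For a constant $c_0\in(0,1/M]$, it satisfies
$$
c_0I^{1/5}\le\psi_k(I)\le C(1+I)^{1/5}. \tag{7}
$$

**Definition 2.** For $K\ge0$, the *drive* $I(K)$ is the largest vector $I\ge0$ such that
$$
I_k\le K_k+\sum_lA_{kl}\psi_l(I_l),\qquad k=1,\dots,n. \tag{8}
$$

The solutions of (8) are bounded by (7), and the right-hand side is increasing in $I$. Their supremum therefore satisfies (8) with equality, so $I(K)$ exists. It is increasing in $K$. The vector $\rho_k=\psi_k(I_k(K))$ satisfies
$$
g_k(\rho_k)+\sum_lA_{kl}\rho_l+K_k=0. \tag{9}
$$

Let $G=\min_{\mathcal P}\max_{r\ge0}g(r)>0$. A node whose drive is below $G$ is out of reach for every controller.

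**Theorem 3 (Obstruction).** *Let $0<\theta<G$. There is $\ell\in(0,1]$, depending only on $\theta$ and $\mathcal P$, with the following property. In an excitatory network, suppose that $I_k(K)\le\theta$ for some node $k$, that $|z_k(0)|=r_k^+$, and that $|z_l(0)|\le r_l^+$ for all $l$. If each $|u_l|$ has mean at most $K_l$ over every interval of length $\ell$, then $|z_k(t)|>r_k^-$ for all $t\ge0$.*

*Proof.* By compactness of $\mathcal P$, we can choose $\ell$ so that $g_k\ge\theta$ on an interval $[\alpha,\alpha']\subset(r_k^-,r_k^+)$ of length greater than $\theta\ell$.

Let $R_l=\max\{|z_l|,r_l^+\}$, and set $R_l=r_l^+$ and $u=0$ for $t<0$. By (2) and $g_l(r_l^+)=0$,
$$
\dot R_l\le g_l(R_l)+(AR)_l+|u_l|.
$$
Let $\bar R(t)$ be the mean of $R$ over $[t-\ell,t]$. Since $g_l$ is concave on $[r_l^+,\infty)$, Jensen's inequality gives
$$
\dot{\bar R}_l\le g_l(\bar R_l)+(A\bar R)_l+K_l.
$$
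The right-hand side is a cooperative vector field with equilibrium $\rho$, and $\bar R(0)\le\rho$. The comparison principle gives $\bar R(t)\le\rho$ for all $t\ge0$.

The total input $\sum_lA_{kl}|z_l|+|u_k|$ therefore has mean at most $I_k(K)\le\theta$ over every interval of length $\ell$. Its integral over any interval $[t,t']$ is at most $\theta(t'-t+\ell)$. Suppose $|z_k|$ crosses $[\alpha,\alpha']$ downward, remaining in it during $[t,t']$. Then (2) gives
$$
\alpha-\alpha'\ge\theta(t'-t)-\theta(t'-t+\ell)=-\theta\ell,
$$
a contradiction. ∎

To match the two bounds, we impose two conditions on the coupling strength.

**Assumption 1.** $M<\sigma_*:=\min_{\mathcal P}|\sigma|$.

Let $M'=(M+\sigma_*)/2$, and choose $\delta_0>0$ such that $g(r)\le-M'r$ on $[0,\delta_0]$ for all parameters in $\mathcal P$. By (2), the ball $\|z\|\le\delta_0$ lies in the region of attraction of the origin.

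**Assumption 2.** There is $I_0\in(0,G)$ such that $M\psi(I_0)\le I_0$ for all parameters in $\mathcal P$.

This ensures that unstimulated neighbors cannot end a node's seizure by themselves. For identical nodes, both assumptions hold whenever $M<|\sigma|\le0.4a^2b$. Indeed, $I_0=|\sigma|\sqrt{2a}$ gives $\psi(I_0)=\sqrt{2a}$ and $I_0<g(\sqrt a)$.

For $1\le p\le\infty$, let $\|u\|_p$ be the $\ell^p$ norm of the vector $(\|u_k\|_{L^p})_k$. The cases $p=1,2,\infty$ measure total absolute charge, energy, and peak amplitude. Define the optimal cost
$$
\mathcal J_p=\sup_{z(0)}\ \inf\big\{\|u\|_p:\ u\text{ is supported on }\mathcal E,\ z(t)\to0\big\}.
$$
Here the input may depend on the network and the initial state, and may last arbitrarily long. Thus $\mathcal J_p$ is a lower bound for every feedback law. Define also
$$
\mathcal K_p(\vartheta)=\min\big\{|K|_p:\ K\ge0\text{ is supported on }\mathcal E,\ I_k(K)\ge\vartheta\text{ for all }k\big\}.
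$$
By (8) and concavity of the $\psi_l$, this is a convex program in $(K,I)$.

**Theorem 4 (Optimal Cost).** *Consider an excitatory network with $D<\infty$ under Assumptions 1 and 2, and let $\theta=(I_0+G)/2$. There are constants $N,\Theta,\nu,c,C$, depending only on $\mathcal P$, $M$, and $I_0$, for which the following statements hold:*

*(i) If $\min_kI_k(K)\ge\Theta$, the input $Ks_N$ terminates every seizure. Moreover,*
$$
c\,\mathcal K_p(\theta)\le\mathcal J_p\le\mathcal K_p(\Theta),\qquad1\le p\le\infty.
$$

*(ii) The input $\kappa s_N\mathbf 1_{\mathcal E}$ terminates every seizure for all $\kappa\ge\kappa^*:=\mathcal K_\infty(\Theta)$, and*
$$
\mathcal J_\infty\le\kappa^*\le C\mathcal J_\infty^{\,\nu}.
$$

*(iii) For every $p$, we have $\mathcal J_p\ge c\exp(c\,5^D)$. If all nonzero weights are at least $\mu\in(0,M]$, then $\kappa^*\le(C\mu^{-5/4})^{5^D}$.*

*(iv) Let $m=|\mathcal E|\le n/2$. If the column sums of $A$ are also at most $M$, then $\mathcal J_\infty\ge c(n/m)^5$. For the complete network with off-diagonal weights $M/n$, we have $\kappa^*\le C(n/m)^5$.*

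The proof is in the Appendix. By (ii), full knowledge of the network and its state reduces the logarithm of a large required amplitude by at most a constant factor. By (iii), electrodes of amplitude $\kappa$ can end all seizures only if every node lies within $\log_5\log\kappa+O(1)$ connections of them. The burst attains this range when the weights are bounded below. By (iv), the burst is optimal up to a constant factor in the complete network. Up to such a factor, no network with the same bounds on row and column sums is cheaper to reset.

These results also give an event-based controller of the kind proposed in [1]: fire one burst when $\|z\|>\delta_0$. Without disturbances, it fires at most once, and the region of attraction becomes the whole state space.

## V. FROM INSTANTANEOUS TO DELAYED COUPLING

Signals between brain regions take time to travel. We therefore consider
$$
\dot z_k(t)=F_k(z_k(t))+\sum_lA_{kl}z_l(t-h_{kl})+u_k(t),\qquad0<h_{kl}\le h. \tag{10}
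$$
Two difficulties appear. A burst returns to a node as a sequence of large echoes, and seizure activity still in transit can reignite a node that has been reset. Estimate (6) resolves the first: each echo is again approximately a burst, so Theorem 1(i) makes it harmless. Repeating the burst resolves the second.

**Theorem 5 (Delays).** *Consider an excitatory network (10) with $D<\infty$ under Assumption 1, and let $R>0$. There is a finite set $\mathcal T$ of firing times, depending only on $\mathcal P,M,R,D,h$, such that for all sufficiently large $N$, the input*
$$
u(t)=N^{5^{D+1}}\,\mathbf 1_{\mathcal E}\sum_{t'\in\mathcal T}s_N(t-t')
$$
*gives $z(t)\to0$ for every continuous history with $\sup_{[-h,0]}\|z\|\le R$. The required $N$ may depend on the network and its delays.*

The proof is in the Appendix.

## VI. CONCLUDING REMARKS

We have shown that one charge-balanced waveform resets networks of bistable oscillators without measuring their state. For positive or generic signed weights, it is enough that every node be reachable from an electrode. For excitatory networks under Assumptions 1 and 2, a static convex program bounds the optimal cost from both sides.

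These are statements about a phenomenological model. They use linear coupling and quintic damping at large amplitudes, and the burst drives nodes far from rest while it lasts. We have not optimized the constants or the exponent $\nu$. Under the assumptions of Theorem 4, however, no other controller avoids the rapid growth of cost with distance. Within this model, bringing electrodes closer to the seizing nodes matters more than refining the feedback law.

## APPENDIX

*Proof of Theorem 4.* **Case (i):** Let $w$ be an equilibrium under the constant input $K$, and let $\rho$ be as in (9). Subtracting their equations gives
$$
P_k(w_k)-P_k(\rho_k)=\big(B(w-\rho)\big)_k+i\omega_k\rho_k.
$$
At an index attaining $E=\|w-\rho\|$, inequality (3) yields $c(E^4+\rho_k^4)E\le LE+C\rho_k$. Since $\rho_k\le1+\rho_k^4$, this forces $E\le C$. Thus $|w_k|\ge c_0I_k(K)^{1/5}-C$ for all $k$.

Choose $N$ so that the error in Theorem 1 is at most $\delta_0$. Then choose $\Theta\ge1$ so that $c_0\Theta^{1/5}-C\ge N^{2/3}$. This proves termination. The upper bound on $\mathcal J_p$ follows because $T_N\le1$.

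Conversely, suppose $u$ has finite norm and terminates a seizure with $|z_l(0)|=r_l^+$ for all $l$. Set $K_l=\ell^{-1/p}\|u_l\|_{L^p}$. By Hölder's inequality, $|u_l|$ has mean at most $K_l$ on every interval of length $\ell$. Theorem 3 then forces $I_k(K)>\theta$ for all $k$. Hence $\|u\|_p\ge\ell\,\mathcal K_p(\theta)$.

**A common estimate.** By concavity and Assumption 2,
$$
M\psi_l'(I_0)\le\frac{M(\psi_l(I_0)-r_l^+)}{I_0}\le\gamma:=1-\frac{M\min_{\mathcal P}r^+}{I_0}\in(0,1).
$$
Together with (7), this gives a constant $C_1$ such that, for $x\ge0$,
$$
M\psi_l(I_0+x)\le I_0+f(x),\qquad f(x):=\min\{\gamma x,\ C_1x^{1/5}\}.
$$
Let $K$ attain $\mathcal K_\infty(\theta)$, and put $x_k=I_k(K)-I_0$ and $x_*=\theta-I_0>0$. Then (8) gives
$$
x_*\le x_k\le K_k+\sum_l\frac{A_{kl}}Mf(x_l). \tag{11}
$$
Taking the maximum over $k$ and using (i), we obtain
$$
x_*\le\|x\|\le\frac{\|K\|}{1-\gamma}\le C\mathcal J_p\qquad\text{for every }p. \tag{12}
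$$

**Case (ii):** Termination follows from (i) and monotonicity of the drive. Let $H$ be the $J$-fold iterate of
$$
f^{-1}(x)=\max\{x/\gamma,\ (x/C_1)^5\}.
$$
The function $H$ is increasing and convex, vanishes at zero, and commutes with $f$. The weights $A_{kl}/M$ sum to at most one. For $k\notin\mathcal E$, Jensen's inequality and (11) therefore give
$$
H(x_k)\le\sum_l\frac{A_{kl}}Mf(H(x_l))\le\frac{C_1}M\sum_lA_{kl}H(x_l)^{1/5}.
$$
Set $\epsilon=(c_0M/C_1)^{5/4}$ and $\tilde I_k=\epsilon H(x_k)$. By (7), $\tilde I_k\le\sum_lA_{kl}\psi_l(\tilde I_l)$ for $k\notin\mathcal E$. Thus $\tilde I$ satisfies (8) with input $\|\tilde I\|\mathbf 1_{\mathcal E}$.

Fix $J$ so that $\epsilon\gamma^{-J}x_*\ge\Theta$. Then every $\tilde I_k\ge\Theta$, and (12) gives
$$
\kappa^*\le\|\tilde I\|\le C\|x\|^{5^J}\le C\mathcal J_\infty^{\,5^J}.
$$

**Case (iii):** Let $X_j=\max\{x_k:D_k\ge j\}$. By (11), $X_j\le f(X_{j-1})$ for $1\le j\le D$. Hence $\|x\|$ is at least the $D$-fold iterate of $f^{-1}$ at $x_*$. After a bounded number of iterations, this value exceeds $eC_1^{5/4}$. Each further iteration raises its ratio to $C_1^{5/4}$ to at least the fifth power. The lower bound follows from (12).

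For the upper bound, (7) gives $I_k\ge c_0\mu I_l^{1/5}$ along each edge $l\to k$. Induction along a shortest path yields
$$
I_k(\kappa\mathbf 1_{\mathcal E})\ge(c_0\mu)^{5/4}\kappa^{5^{-D_k}}.
$$
This is at least $\Theta$ when $\kappa=\big(\Theta(c_0\mu)^{-5/4}\big)^{5^D}$.

**Case (iv):** Let $S=\sum_{k\notin\mathcal E}x_k\ge nx_*/2$. Summing (11) and using the bound on column sums gives
$$
S\le\sum_lf(x_l)\le\gamma S+mC_1\|x\|^{1/5}.
$$
Thus $\|x\|\ge c(n/m)^5$, and (12) gives the lower bound. In the complete network under the input $\kappa\mathbf 1_{\mathcal E}$, each electrode has drive at least $\kappa$. Every other node has drive at least $c_0M(m/n)\kappa^{1/5}$. This gives the upper bound. ∎

*Proof of Theorem 5.* Call $[R_1,R_2]$ a *barrier* if $0<R_1<R_2$ and $g(r)+MR_2\le0$ on this interval for all parameters in $\mathcal P$. After increasing $R$, the interval $[R,2R]$ is a barrier and $R\ge\delta_0$. By Assumption 1, so is $[\delta_1,\delta_0]$, where $\delta_1=M\delta_0/M'$. Choose $\eta>0$ with
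$$
\Big(\max_{\mathcal P}\max_{r\ge0}g(r)+2MR\Big)\eta\le\delta_1/2,
$$
and let $\mathcal T=\eta\mathbb Z\cap[0,(D+2)h]$. Below, $o(1)$ refers to $N\to\infty$ with the network fixed, uniformly over the histories.

**Step 1: Echo windows.** Let $\mathcal T_k$ consist of all sums of a firing time and the total delay of a walk from $\mathcal E$ to $k$ with at most $D+1$ edges. Walks with no edges are allowed. For $t\in\mathcal T_k$, call $(t,t+T_N)$ a *window* of node $k$. Its *generation* is the least number of edges in a walk producing $t$.

Take $N$ so large that $T_N$ is smaller than every delay, and smaller than every gap between distinct numbers in the finite set $\bigcup_k\mathcal T_k\cup\bigcup_{k,l}(\mathcal T_l+h_{kl})$. A window of $l$, shifted by $h_{kl}$, then either equals a window of $k$ or misses all of them. We call the value of $|z_k|$ at a time outside its windows a *background amplitude*.

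**Step 2: Echoes are bursts.** Consider a window of node $k$ that has generation $j$ and starts at $t$. Suppose all background amplitudes before $t$ are at most $2R$. We claim that, on this window,
$$
z_k=w_{k,t}\,s_N(\cdot-t)+o(1)\ \text{ in }L^1, \tag{13}
$$
where $w_{k,t}/N^{5^{D-j}}$ tends to a positive number. We also claim that
$$
|z_k(t+T_N)|\le
\begin{cases}
o(1),&j\le D,\\
|z_k(t)|+o(1),&j=D+1.
\end{cases} \tag{14}
$$

We use induction on the starting times. During the window, each delayed neighbor is either in the background or in an earlier window. In the first case, it contributes $o(1)$ in $L^1$. In the second case, (13) applies with generation at least $j-1$. If $j\ge1$, generation $j-1$ occurs for some neighbor and there is no direct stimulus. If $j=0$, the direct stimulus dominates.

The weights are positive, so the leading terms do not cancel. The total input to node $k$ is therefore $K_{k,t}s_N(\cdot-t)+o(1)$ in $L^1$, where $K_{k,t}/N^{5^{D+1-j}}$ tends to a positive number. Let $w_{k,t}$ solve $F_k(w)+K_{k,t}=0$. It has the stated asymptotics because the quintic term dominates. Now (6) and Lemma 1(i), applied to a single node, give (13). Theorem 1 gives (14), since $|w_{k,t}|\ge N^{2/3}$ for $j\le D$ and large $N$.

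**Step 3: Barriers hold.** On a window of generation $D+1$, (13) gives $\int|z_k|=O(N^{1/5}T_N)+o(1)=o(1)$. A window of lower generation reaches each out-neighbor inside one of that neighbor's windows. Consequently, outside the windows of $k$,
$$
\tfrac{d}{dt}|z_k|\le g_k(|z_k|)+MQ(t)+e_k(t),\qquad e_k\ge0,\quad\int e_k=o(1), \tag{15}
$$
where $Q(t)$ is the supremum of all background amplitudes on $[t-h,t)$. This holds as long as the background has stayed below $2R$.

Let $[R_1,R_2]$ be a barrier, and suppose the background is at most $R_1$ on an interval of length $h$. Until the background first reaches $R_2$, the excess $(|z_k|-R_1)_+$ can increase only through $e_k$ and the finitely many increments in (14). Their total is $o(1)$, so $R_2$ is never reached for large $N$. Applied to $[R,2R]$, this shows that the background stays below $2R$ forever. Thus (13)–(15) hold at all times.

**Step 4: Termination.** A shortest path to $k$ has total delay $h_k\le Dh$. Hence node $k$ has windows of generation at most $D$ starting at all times in $h_k+\mathcal T$. Every background time in $[(D+1)h,(D+2)h]$ follows the end of such a window by at most $\eta$. By (14), (15), and the choice of $\eta$, the background on this interval is at most $\delta_1/2+o(1)\le\delta_1$.

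By Step 3, the background stays below $\delta_0$ afterward. Once all windows have ended and a further time $h$ has passed,
$$
\tfrac{d}{dt}\|z\|\le-M'\|z\|+M\sup_{[t-h,t]}\|z\|.
$$
Choose $\lambda>0$ with $\lambda+Me^{\lambda h}<M'$. Comparison with a multiple of $e^{-\lambda t}$ shows that $z(t)\to0$. ∎
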